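\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\VW}{{\rm Var}^{\mathrm W}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{{\rm d}}

\begin{document}
\title{On the existence of uniformly minimum\\ Wasserstein variance estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-parameter model, the Wasserstein--Cramer--Rao bound is attainable only along an e-geodesic of the Otto metric.
We ask when an estimator has uniformly minimum Wasserstein variance among those with the same expectation, whether or not it attains the bound.
We answer this question for one-parameter exponential families on an interval, assuming analyticity, a Poincar\'e inequality and mild integrability conditions.
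A nondegenerate sequence of such estimators, indexed by infinitely many sample sizes, exists if and only if the model is an e-geodesic or, up to affine maps, the exceptional family $p(x;\theta)\propto\exp(-\alpha x^2+\theta/x^2)$ on $x>0$.
In the exceptional family, $\sum_{i,j}\log(x_i^2+x_j^2)$ is optimal for every sample size although the bound is unattainable.
We also determine all optimal estimators in these models for large sample sizes, and find that the Rao--Blackwell theorem survives only in normal and chi families.
Finally, for location-scale families with a positive, bounded, continuous density having all moments, the scale has an optimal unbiased estimator from $n\ge4$ observations only in the normal case.
\end{abstract}

\section{Introduction}
The classical theory of unbiased estimation has two parts.
The first is the Cramer--Rao inequality, whose bound is attained only for the expectation parameter of an exponential family.
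The second consists of the Rao--Blackwell and Lehmann--Scheff\'e theorems, which apply when the bound is not attained: in a full exponential family, every function of the parameter that can be estimated without bias and with finite variance has a uniformly minimum variance unbiased estimator \cite{LS,LC}.
Outside exponential families such estimators often fail to exist; see \cite{Bondesson} for location families.

The Wasserstein variance, also called sensitivity, measures how much an estimator reacts to small additive noise \cite{LZ,AM,GJS}.
For this criterion the first part of the theory is now well developed.
Li and Zhao \cite{LZ} proved the Wasserstein--Cramer--Rao inequality.
Nishimori and Matsuda \cite{NM} showed that a one-parameter model attains the bound exactly when it is an e-geodesic in the sense of Ay \cite{Ay}, and that the sample mean and standard deviation attain it asymptotically in location-scale families.
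Garc\'ia Trillos, Jaffe and Sen \cite{GJS} characterized exact attainment for vector parameters by transport families.
General asymptotically efficient estimators were constructed in \cite{GJS,JYGS}, and the asymptotic trade-off with the usual variance was found in \cite{JYGS}.
In these works an estimator is shown to be optimal because it meets an information bound.
This leaves the second part of the theory open: when the bound cannot be met in finite samples, is there still a best estimator?

In this study, we solve this problem for regular one-parameter exponential families on an interval, where the classical answer is always positive.
The Wasserstein answer is that best estimators exist, along a nondegenerate sequence with growing sample size, for the e-geodesics and for exactly one other family.
Section~\ref{sec:def} recalls the inequality and defines Wasserstein optimality.
Section~\ref{sec:exp} gives the classification of the models and of their optimal estimators.
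Section~\ref{sec:ls} treats the scale parameter of location-scale families.
The necessity part of the classification is proved in the Appendix.

\section{Wasserstein efficiency and Wasserstein optimality}\label{sec:def}
Let $x_1,\dots,x_n$ be independent observations from a positive continuous density $p(x;\theta)$ on an open interval $I\subset\R$.
We write $H^1_\theta$ for the space of weakly differentiable functions $a$ on $I^n$ with $\E_\theta[a^2+\|\nabla a\|^2]<\infty$.
An estimator is an element of $\cD_n=\bigcap_\theta H^1_\theta$.
Its Wasserstein variance is
\[
\VW_\theta(a)=\cE_\theta(a,a),\qquad \cE_\theta(a,u)=\E_\theta[\nabla a\cdot\nabla u].
\]
For scalar $\theta$, the Wasserstein score function $\Phi(x;\theta)$ is the centered solution of the continuity equation, which we take in the weak form
\[
\E_\theta[\Phi'u']=\E_\theta[u\,\partial_\theta\log p]\qquad(u\in H^1_\theta,\ n=1).
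\]
The Wasserstein information is $G_W(\theta)=\E_\theta[\Phi'^2]$.

\begin{lemma}[\cite{LZ,NM}]\label{lem:WCR}
In a regular one-parameter model,
\[
\VW_\theta(a)\ge\frac{(\partial_\theta\E_\theta[a])^2}{nG_W(\theta)}.
\]
A non-constant $a$ gives equality for every $\theta$ if and only if
\begin{equation}\label{egeo}
\Phi(x;\theta)=c_1(\theta)\phi(x)+c_2(\theta)
\end{equation}
for a fixed function $\phi$, and $a$ is an affine function of $\sum_i\phi(x_i)$.
\end{lemma}

Such an estimator is called Wasserstein efficient, and we call a model satisfying \eqref{egeo} an e-geodesic.
We say that $a\in\cD_n$ is \emph{(Wasserstein) optimal} if $\VW_\theta(a)\le\VW_\theta(\tilde a)$ for every $\theta$ and every $\tilde a\in\cD_n$ with the same expectation function as $a$.
Efficient estimators are optimal.
The classical criterion in terms of unbiased estimators of zero \cite{LS,LC} carries over, for a parameter of any dimension.

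\begin{lemma}\label{lem:zero}
An estimator $a$ is optimal if and only if $\cE_\theta(a,u)=0$ for every $\theta$ and every $u\in\cD_n$ with $\E_\theta[u]\equiv0$.
An optimal estimator is determined by its expectation function, and is symmetric in $x_1,\dots,x_n$.
\end{lemma}
\begin{proof}
The criterion follows by expanding $\VW_\theta(a+\varepsilon u)$ in $\varepsilon$.
The difference $u$ of two optimal estimators with the same expectation then satisfies $\cE_\theta(u,u)=0$, so $u=0$.
Uniqueness implies symmetry.
\end{proof}

\section{Wasserstein optimality in one-parameter exponential families}\label{sec:exp}
Consider the exponential family
\begin{equation}\label{expfam}
p(x;\theta)=g(x)\exp(\theta T(x)-\psi(\theta)),\qquad x\in I,
\end{equation}
where $\theta$ ranges over an open interval, which need not be the whole natural parameter space.
We call it \emph{regular} if the following hold for each $\theta$.
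\begin{itemize}
\item[(R1)] The functions $g>0$ and $T$ are real analytic, and $T$ is not constant.
\item[(R2)] $\E_\theta[T'^2]<\infty$, and the Poincar\'e inequality ${\rm Var}_\theta(u)\le C_\theta\E_\theta[u'^2]$ holds.
\item[(R3)] $|\E_\theta[e^{itT}]|=O(|t|^{-\delta})$ as $|t|\to\infty$, for some $\delta>0$.
\end{itemize}
We identify models that differ by affine changes of $x$ and of $T$.
Put $\mu(\theta)=\E_\theta[T]$ and $S=\sum_{i=1}^nT(x_i)$.
Let $m_n$ be the density of $S$ at a fixed reference parameter.
By (R3), there is $n_0\ge3$ such that $m_{n-1}$ is bounded for $n\ge n_0$.

A sequence $a_n\in\cD_n$, indexed by any infinite set of sample sizes, is called \emph{nondegenerate} if $\sup_n\VW_\theta(a_n)$ is locally bounded in $\theta$ and $\partial_\theta\E_\theta[a_n]$ converges pointwise to a continuous function that is not identically zero.
Thus bias is allowed, and no rate or form of the estimators is assumed.

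\begin{theorem}\label{th:models}
A regular exponential family \eqref{expfam} has a nondegenerate sequence of optimal estimators if and only if it is an e-geodesic or
\begin{equation}\label{rrig}
p(x;\theta)\propto\exp\left(-\alpha x^2+\frac{\theta}{x^2}\right),\qquad x>0,\quad\theta<0,
\end{equation}
with a fixed $\alpha>0$.
\end{theorem}

Under \eqref{rrig}, $T(x)=x^{-2}$ has an inverse Gaussian distribution.
The next theorem lists the optimal estimators in all the models of Theorem~\ref{th:models}.

\begin{theorem}\label{th:estimators}
Let \eqref{expfam} be regular.
\begin{enumerate}
\item Suppose that the model is one of the e-geodesics
\begin{equation}\label{normalchi}
{\rm N}(\theta,1),\qquad {\rm N}(0,-1/(2\theta)),\qquad p(x;\theta)\propto x^{\kappa-1}e^{\theta x^2}\ \ (x>0),
\end{equation}
where $\kappa>0$ is fixed.
For every $n$, an estimator is optimal if and only if it is a function of $S$, and $\VW_\theta(\E[a\mid S])\le\VW_\theta(a)$ for all $a\in\cD_n$.
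\item For any other e-geodesic and $n\ge n_0$, the optimal estimators are exactly the affine functions of $\sum_i\phi(x_i)$.
\item In the model \eqref{rrig}, no non-constant estimator is Wasserstein efficient, but
\begin{equation}\label{bn}
b_n=\frac12\sum_{i=1}^n\sum_{j=1}^n\log(x_i^2+x_j^2)
\end{equation}
is optimal for every $n$.
For $n\ge3$, the optimal estimators are exactly the affine functions of $b_n$.
\end{enumerate}
\end{theorem}

We prepare three lemmas.
Let $-L_\theta$ be the self-adjoint operator of the form $\cE_\theta$ on $H^1_\theta$.
For $n=1$, it is given by $L_\theta u=(pu')'/p=u''+(g'/g+\theta T')u'$, and every $u$ in its domain satisfies
\begin{equation}\label{flux}
p(x;\theta)u'(x)=\int_{\inf I}^x(L_\theta u)(y)\,p(y;\theta)\,\rd y .
\end{equation}
In particular, $pu'$ tends to zero at both ends of $I$.
By (R2), the Wasserstein score function exists and equals $(-L_\theta)^{-1}(T-\mu(\theta))$.
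Its proportionality to the Fisher score in normal and chi-type models was observed in \cite{NY}; we need a converse.

\begin{lemma}\label{lem:eigen}
If $T-\mu(\theta)$ is an eigenfunction of $L_\theta$ for two values of $\theta$, then the model is one of \eqref{normalchi}.
\end{lemma}
\begin{proof}
Subtracting the two eigenvalue equations shows that $T'^2$ is affine in $T$.
Hence $T''$ is constant, and we may take $T=x$ or $T=x^2$.
The equation $L_\theta T=-\lambda(T-\mu)$, $\lambda>0$, gives $p\propto e^{-\lambda(x-\mu)^2/2}$ in the first case and $p\propto|x|^{\kappa-1}e^{-\lambda x^2/4}$ with $\kappa=\lambda\mu/2$ in the second.
Since $pT'$ vanishes at the ends of $I$, the ends are infinite in the first case, and zero or infinite in the second.
If $0\in I$ in the second case, (R1) forces $\kappa=1$.
\end{proof}

We write $\bar u(s)=\E[u\mid S=s]$, which does not depend on $\theta$.

\begin{lemma}\label{lem:cond}
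Let $a$ be optimal and put $F(S)=\E[\nabla a\cdot\nabla S\mid S]$.
Let $u\in\cD_n$ satisfy $u\|\nabla S\|\in L^2$.
Suppose that $\bar u$ is locally absolutely continuous on an open interval $\Omega$ and that $1(S\in K)\,\bar u'(S)\|\nabla S\|\in L^2$ for each compact $K\subset\Omega$.
Then, almost surely on $\{S\in\Omega\}$,
\[
\E[\nabla a\cdot\nabla u\mid S]=F(S)\bar u'(S),\qquad \E[u\,\nabla a\cdot\nabla S\mid S]=F(S)\bar u(S).
\]
\end{lemma}
\begin{proof}
For $w\in C_c^\infty(\Omega)$, the function $w(S)(u-\bar u(S))$ is an unbiased estimator of zero in $\cD_n$.
Lemma~\ref{lem:zero} and the completeness of $S$ give
\[
w(S)\bigl(\E[\nabla a\cdot\nabla u\mid S]-F\bar u'\bigr)+w'(S)\bigl(\E[u\,\nabla a\cdot\nabla S\mid S]-F\bar u\bigr)=0 .
\]
On any compact subinterval of $\Omega$, take first $w(s)=1$ and then $w(s)=s$.
\end{proof}

\begin{lemma}\label{lem:unique}
Suppose that $T$ has a normal, gamma or inverse Gaussian distribution and that $m_{n-1}$ is bounded.
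Let $\Omega$ be the interior of the support of $m_n$.
Suppose that a smooth $b\in\cD_n$ satisfies
\begin{equation}\label{weak}
\cE_\theta(b,u)=\E_\theta[(h(S)-\theta G(S))u]\qquad\text{for all $\theta$ and $u\in\cD_n$},
\end{equation}
where $h$ and $G$ are polynomials and $G$ has no zero in $\Omega$.
Suppose also that $\|\nabla b\|^2\le\sum_i\omega(x_i)$ for an integrable $\omega$, and that each level set $\{S=s\}$, $s\in\Omega$, has a point where $\nabla b$ and $\nabla S$ are linearly independent.
Then the optimal estimators are exactly the affine functions of $b$.
\end{lemma}
\begin{proof}
An unbiased estimator $u$ of zero has $\bar u=0$.
Thus \eqref{weak} alone implies that $b$ is optimal.

For the converse, take the reference parameter as the origin.
By \eqref{weak} and uniqueness of the Laplace transform,
$m_n\E[\nabla b\cdot\nabla u\mid S=\cdot\,]=hm_n\bar u+(Gm_n\bar u)'$ in the sense of distributions.
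The case $u=1$ gives $hm_n+(Gm_n)'=0$.
Hence $\bar u$ is locally absolutely continuous on $\Omega$ and
\[
G(S)\bar u'(S)=\E[\nabla b\cdot\nabla u\mid S].
\]
Since $\E[\omega(x_1)\mid S=s]\le\E[\omega]\sup m_{n-1}/m_n(s)$, the function $\E[\|\nabla b\|^2\mid S]$ is locally bounded on $\Omega$.
The same holds for $\E[\|\nabla S\|^2\mid S]$.
By the Cauchy--Schwarz inequality, every bounded $u\in\cD_n$ therefore satisfies the assumptions of Lemma~\ref{lem:cond}.
For an optimal $a$ and $\rho=F/G$, we obtain
\[
\E[(\nabla a-\rho(S)\nabla b)\cdot\nabla u\mid S]=0 .
\]
By truncation this extends to $u=a$ and $u=b$, so $\nabla a=\rho(S)\nabla b$.
Near a point where $\nabla S$ and $\nabla b$ are independent, use $S$ and $b$ as two of the coordinates.
Then $\partial a/\partial S=0$ and $\partial a/\partial b=\rho(S)$, which gives $\rho'=0$.
Thus $\rho$ is constant on $\Omega$, and $a$ is affine in $b$.
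\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:estimators}]
1. For ${\rm N}(\theta,1)$, the residuals $x_i-\bar x$ are independent of $S$.
In the other two families, the direction $x/\|x\|$ is independent of $S$.
Hence $\E[a\mid S]$ is an average over the residuals or the direction with respect to a fixed distribution.
This averaging commutes with differentiation along the unit vector field $\nabla S/\|\nabla S\|$, and Jensen's inequality gives $\VW_\theta(\E[a\mid S])\le\VW_\theta(a)$.
The claim now follows from completeness and Lemma~\ref{lem:zero}.

2. By \eqref{egeo}, $L_\theta\phi$ is affine in $T$ for every $\theta$.
So $-L_\theta\phi=h(T)-\theta G(T)$ with affine $h$ and $G$, where $G(T)=T'\phi'$.
Taking expectations gives $h(\mu)=\theta G(\mu)$, so the variance function $\rd\mu/\rd\theta$ is proportional to $G(\mu)^2$.
The variance function determines the distribution \cite{Morris}.
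Therefore, after an affine change, either $T$ is normal and $G$ is constant, or $T$ is gamma and $G(T)\propto T$.
(These are the two cases in Lindley's theorem \cite{Lindley} on exponential families that can be transformed to location families.)

We apply Lemma~\ref{lem:unique} to $b=\sum_i\phi(x_i)$, for which only the condition on level sets remains to be checked.
Given $s\in\Omega$, choose $y$ with $T(y)=s/n$.
As $n\ge3$, every $(x_1,x_2)$ near $(y,y)$ extends to a point of $\{S=s\}$.
If $\nabla b$ and $\nabla S$ were dependent at all these points, $\phi$ would be affine in $T$ by analyticity.
Lemma~\ref{lem:eigen} excludes this.

3. Here $T$ is neither normal nor gamma, so the model is not an e-geodesic, and Lemma~\ref{lem:WCR} gives the first claim.
We have $S=\sum_ix_i^{-2}$ and $\partial_ib_n=\sum_j2x_i/(x_i^2+x_j^2)$.
Symmetrizing in $i$ and $j$,
\[
\sum_ix_i\,\partial_ib_n=n^2,\qquad
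\sum_ix_i^{-3}\partial_ib_n=\sum_{i,j}\frac{x_i^{-2}+x_j^{-2}}{x_i^2+x_j^2}=\sum_{i,j}\frac1{x_i^2x_j^2}=S^2 .
\]
Since $\log(x^2+y^2)$ is harmonic in the plane, only the terms $i=j$ contribute to the Laplacian, and $\Delta b_n=-S$.
Therefore
\[
-L_\theta b_n=2\alpha n^2+S+2\theta S^2 .
\]
The density decays faster than any power at both ends, so integration by parts gives \eqref{weak} with $G(s)=-2s^2$.
Hence $b_n$ is optimal.
Moreover, $|\partial_ib_n|\le2n/x_i$, and the ratio $\partial_ib_n/\partial_iS=-\sum_jx_i^4/(x_i^2+x_j^2)$ takes different values for different values of $x_i$ in the same sample.
So Lemma~\ref{lem:unique} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:models}]
For an e-geodesic, $n^{-1}\sum_i\phi(x_i)$ is a nondegenerate sequence of optimal estimators.
For \eqref{rrig}, so is $b_n/n^2$, whose expectation tends to the strictly monotone function $\E_\theta[\log(x_1^2+x_2^2)]/2$.

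Conversely, let $(a_n)$ be such a sequence in a model other than \eqref{normalchi}.
By Lemma~\ref{lem:eigen}, there is a parameter value at which $\lim_n\partial_\theta\E_\theta[a_n]\ne0$ and $T-\mu(\theta)$ is not an eigenfunction of $L_\theta$.
In Appendix~\ref{app:A} we expand the Hoeffding components of $a_n$ at this value and obtain two alternatives, according to whether infinitely or finitely many of them are non-negligible.
Appendix~\ref{app:B} shows that the first is impossible.
Appendix~\ref{app:C} shows that the second forces an e-geodesic or \eqref{rrig}.
\end{proof}

For a fixed estimand, the classification takes the following form.

\begin{corollary}\label{cor}
Let \eqref{expfam} be regular and not one of \eqref{normalchi}.
A non-constant function $\chi(\theta)$ has an optimal unbiased estimator for infinitely many $n$ if and only if the model is an e-geodesic and $\chi$ is affine in $\E_\theta[\phi]$.
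In particular, $S/n$ is optimal for at most finitely many $n$, so the Rao--Blackwell inequality of Theorem~\ref{th:estimators} fails for all large $n$.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:WCR}.
Optimal unbiased estimators of $\chi$ form a nondegenerate sequence, because their Wasserstein variances do not increase with $n$.
By the two theorems, it remains to exclude \eqref{rrig}.
Put $g_1=\E_\theta[\log x_1^2]$ and $g_2=\E_\theta[\log(x_1^2+x_2^2)]$, so that $2\E_\theta[b_n]/n=\log2+g_1+(n-1)g_2$.
If $\chi$ were affine in $\E_\theta[b_n]$ for two values of $n$, then $1,g_1,g_2$ would be linearly dependent, on all of $(-\infty,0)$ by analyticity.
As $\theta\to-\infty$, the variable $x^2\sqrt{\alpha/|\theta|}$ concentrates at $1$, and Laplace's method gives $g_1\to\infty$ and $g_2-g_1\to\log2$.
So the dependence must be $g_2-g_1\equiv\log2$.
This is impossible, since $x_1^2+x_2^2>2x_1x_2$ almost surely.

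If $S/n$ were optimal for infinitely many $n$, it would thus be efficient, and $\phi$ would be affine in $T$, contrary to Lemma~\ref{lem:eigen}.
By completeness, the Rao--Blackwell inequality at sample size $n$ implies that $S/n$ is optimal.
\end{proof}

For example, the exponential distribution is an e-geodesic with $\phi(x)=x^2$.
For $n\ge3$ its only optimal estimators are the affine functions of $\sum_ix_i^2$, so its mean has no optimal unbiased estimator.
For $p(x;\theta)\propto\exp(\theta x-x^4)$, and for the gamma distribution with known scale and unknown shape greater than two, there is no nondegenerate sequence of optimal estimators at all.

Small samples allow further exceptions.
For $n=1$ and monotone $T$, every estimator is optimal.
For $n=2$ and $p(x;\theta)\propto\exp(-x/2-e^{-x}+\theta e^x)$, direct differentiation shows that $e^{2x_1}+6e^{x_1+x_2}+e^{2x_2}$ satisfies \eqref{weak} with $G(s)=2s^3$, although this model is not in the list of Theorem~\ref{th:models}.

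\section{Wasserstein optimality in location-scale families}\label{sec:ls}
We now turn to the model $p(x;\theta)=\sigma^{-1}f((x-\mu)/\sigma)$ with $\theta=(\mu,\sigma)\in\R\times(0,\infty)$, where $f$ has mean zero and variance one.
The sample standard deviation $\hat\sigma_W$ has expectation $c_n\sigma$.
By the calculation in \cite{NM}, the unbiased estimator $\hat\sigma_W/c_n$ has Wasserstein variance $1/(nc_n^2)$, whereas the bound is $1/n$.
The following theorem decides whether this gap can be reduced.

\begin{theorem}\label{th:ls}
Let $f$ be positive, bounded and continuous on $\R$ with all moments finite, and let $n\ge4$.
Then $\sigma$ has an optimal unbiased estimator if and only if $f$ is normal, in which case it is $\hat\sigma_W/c_n$.
\end{theorem}
\begin{proof}
Write the residual vector as $(x_i-\bar x)_i=sz$, where $s=\sqrt n\,\hat\sigma_W$ and $z$ lies on the unit sphere of the hyperplane $\{\sum_iz_i=0\}$.
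If $f$ is normal, conditioning on the complete sufficient statistic $(\bar x,s)$ is averaging over the rotations of this hyperplane.
It does not increase the Wasserstein variance, so $\hat\sigma_W/c_n$ is optimal.

Conversely, let $a$ be optimal and unbiased for $\sigma$.
So is $c^{-1}a(cx_1+d,\dots,cx_n+d)$ for $c>0$ and $d\in\R$.
By uniqueness, $a=s\,h(z)$, where $h$ is in the Sobolev space $H^1$ of the sphere.
The residual vector has a bounded continuous positive density on a space of dimension $n-1\ge3$.
Hence $h(z)$ and its gradient are square integrable on $\{s\le1\}$.
On $\{s\ge1\}$ they are dominated by $a$ and $\nabla a$.
Thus $h(z)\in\cD_n$, and its expectation does not depend on $\theta$.
Lemma~\ref{lem:zero} gives
\[
0=\cE_\theta(a,h(z))=\E_\theta[\|\nabla_zh\|^2/s],
\]
where $\nabla_z$ is the spherical gradient.
So $h$ is constant, and $s$ is optimal.

For a smooth function $H$ on the sphere, put $M(k)=\E[s^kH(z)]/\E[s^k]$.
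This function is analytic for $k>1-n$ and does not depend on $\theta$.
For $k\ge1$, $u=s^k(H(z)-M(k))$ is an unbiased estimator of zero, and $\nabla s\cdot\nabla u=ku/s$.
Hence $M(k-1)=M(k)$, and by analyticity $M$ has period one on $(1-n,\infty)$.
As $k\downarrow1-n$, both expectations are dominated by a neighborhood of $s=0$, so $M(k)$ tends to the uniform average of $H$.
Therefore $M(k)$ equals this average for every positive integer $k$.
Taking $H(z)=(v\cdot z)^k$, we find that the moments of $v\cdot x$ are the same for all unit vectors $v$ with $\sum_iv_i=0$.
So are its cumulants $\kappa_k\sum_iv_i^k$, where $\kappa_k$ is the $k$-th cumulant of $x_1$.
For $k\ge3$ and $n\ge4$, $\sum_iv_i^k$ is not constant on this set.
Thus $\kappa_k=0$ for $k\ge3$, and $f$ is normal.
\end{proof}

In particular, the scale of the Laplace distribution has no optimal unbiased estimator when $n\ge4$.
The classification of Theorem~\ref{th:models} for multivariate observations or vector parameters remains open.
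It would be interesting to know whether \eqref{rrig} has matrix-valued analogues.

\appendix
\section{Reduction to two alternatives}\label{app:A}
Throughout the Appendix, we take the parameter value chosen in the proof of Theorem~\ref{th:models} as $\theta=0$ and omit it from the notation.
We normalize $\E[T]=0$ and $\E[T^2]=1$, and write $\langle u,v\rangle=\E[uv]$, $\|u\|_2^2=\E[u^2]$ and $\Lambda(\theta)=\E[e^{\theta T}]$.
Let $Z_i=T'(x_i)\partial_i$, and let $Z$ be the sum of the $Z_i$ over the variables present, so that $Za=\nabla a\cdot\nabla S$.
For one observation, put
\[
\gamma_t=e^{tL}T,\qquad R(t)=\langle T,\gamma_t\rangle=\int e^{-\lambda t}\varpi(\rd\lambda).
\]
By (R2), the spectral measure $\varpi$ has finite mean and is supported away from zero.
It is not a point mass, because $T$ is not an eigenfunction.
Note that $\E[Z\gamma_t]=-R'(t)>0$.

A \emph{test function} is a function $\nu\in C_c^\infty(I)$ with $\E[\nu]=0$.
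The functions
\[
q_\nu(t)=\langle\nu,\gamma_t\rangle,\qquad\tilde q_\nu(t)=\langle\nu,Z\gamma_t\rangle
\]
are smooth on $[0,\infty)$, analytic on $(0,\infty)$, and decay exponentially.
We shall approximate two centered functions in $L^2$ by test functions.
The first is $T$, for which $q_T=R$.
The second is $\nu_*=(1(-L\le\lambda_*)-c)T$, where $\lambda_*$ is chosen so that $c=\varpi([0,\lambda_*])\in(0,1)$.
It satisfies $q_{\nu_*}(0)=0$ and $q_{\nu_*}(t)>0$ for $t>0$.

\begin{lemma}\label{lem:alt}
At least one of the following holds.
\begin{itemize}
\item[(A)] For every $k\ge1$ there are constants $r_k$ and $d_k$ such that every test function satisfies
\begin{equation}\label{Ek}
k\int_0^\infty\tilde q_\nu q_\nu^{k-1}\rd t=r_k\int_0^\infty R'q_\nu^k\,\rd t+d_kq_\nu(0)^k .
\end{equation}
\item[(B)] There are real polynomials $F(s;n)$ and $h(s;n)$ in two variables such that, for every integer $n\ge1$, they are not both zero as polynomials in $s$, and some symmetric $b$ in the domain of $L$ on $I^n$ satisfies
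\begin{equation}\label{exact}
Zb=F(S;n),\qquad -Lb=h(S;n).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: estimators whose expectation is flat at zero.}
We claim that for each $N$ there is $J$ with the following property.
Let $k$ be fixed, $S_k=\sum_{i\le k}T(x_i)$, and let $u\in\cD_k$ satisfy $u\|\nabla S_k\|\in L^2$ and $\E_\theta[u]=O(\theta^J)$.
Then
\begin{equation}\label{flat}
|\cE(a_n,u)|\le Cn^{-N}\|u\|_{H^1},\qquad\langle Za_n,u\rangle=O(n^{-N})
\end{equation}
as $n\to\infty$, and the first bound is uniform in $u$.

Let $M=2N+2$ and $\Omega=\{s:|s|<M\sqrt{n\log n}\}$.
For $\theta=\pm\sqrt{(\log n)/n}$ and large $n$, we have $\Lambda(\theta)^n\le n$.
Changing the measure to these two values gives
\begin{equation}\label{tail}
\E[\|\nabla a_n\|^21(S\notin\Omega)]=O(n^{1-M}).
\end{equation}

Next, split the sample into $l=\lceil\log n\rceil$ blocks of nearly equal size and put $d=\sqrt{n/l}$.
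By the local limit theorem \cite[XV.5]{Feller}, the sum of $T$ over each block has density at least $c/d$ on $[-(M+1)d,(M+1)d]$, with $c>0$.
For $s\in\Omega$, integrate over the configurations in which the sum over the first $i$ blocks is within $d/2$ of $is/l$ for each $i<l$.
This gives $m_n(s)\ge c^l/d\ge n^{-C_M}$, where $C_M$ depends only on $M$ and the model.

The Fourier transform of $\bar um_n$ is $\E[ue^{itS_k}]\Lambda(it)^{n-k}$.
Since $\E[uS_k^j]=0$ for $j<J$, its first factor is at most $C\|u\|_2|t|^J$ in absolute value.
By (R3) and Fourier inversion, $\bar um_n$ and its derivative are bounded by $C\|u\|_2n^{-J/2}$, and $m_n'$ is bounded.
Hence
\[
|\bar u|+|\bar u'|\le C\|u\|_2n^{2C_M-J/2}\quad\text{on }\Omega .
\]
On $\{S\in\Omega\}$, apply Lemma~\ref{lem:cond}, noting that $\E|Za_n|=O(\sqrt n)$.
On its complement, apply \eqref{tail} and the Cauchy--Schwarz inequality, noting that $\E[u^2\|\nabla S\|^2]=O(n)$.
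This proves \eqref{flat} for $J\ge2N+4C_M+1$.

\emph{Step 2: expansion of the Hoeffding components.}
Let $T^{\otimes j}=T(x_1)\cdots T(x_j)$, whose expectation is $\mu(\theta)^j$.
Define sequences in $n$ by
\[
\pi_j=\cE(a_n,T^{\otimes j}),\qquad\zeta_j=\langle Za_n,T^{\otimes j}\rangle\qquad(j\ge0),
\]
so that $\pi_0=0$.
Each is $O(\sqrt n)$, and is $O(n^{-N})$ if $j\ge J$.
Using $\mu$ as a local parameter, expand
\[
\prod_{i=1}^k\left(\frac{p(x_i;\theta)}{p(x_i;0)}-1\right)=\sum_{j\ge k}e_{k,j}(x_1,\dots,x_k)\,\mu^j ,
\]
and put $\Psi_{k,j}=(-L)^{-1}e_{k,j}$ for $k\ge1$ and $\Psi_{0,j}=0$.
In particular, $e_{k,k}=T^{\otimes k}$ and $\Psi_{k,k}=\int_0^\infty\gamma_t^{\otimes k}\rd t$ for $k\ge1$.

Let $a_n=\sum_{A\subset\{1,\dots,n\}}a_{n,|A|}(x_A)$ be the Hoeffding decomposition \cite[11.4]{vV}.
Let $u$ be a linear combination of tensor products of $k\ge1$ centered functions with derivatives in $C_c^\infty(I)$.
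By (R2), such $u$ are dense among the elements of $H^1$ that are centered in each variable.
They satisfy $\cE(a_n,u)=\cE(a_{n,k},u)$ and $\E_\theta[u]=\sum_j\langle e_{k,j},u\rangle\mu^j$.
Apply the first bound of \eqref{flat} to $u-\sum_{j<J}\langle e_{k,j},u\rangle T^{\otimes j}$.
With the Poincar\'e inequality, it yields
\begin{equation}\label{hoeff}
a_{n,k}=\sum_{j<J}\pi_j\Psi_{k,j}+O(n^{-N})\quad\text{in }H^1 .
\end{equation}
Now let $u$ be a tensor product of $k\ge0$ test functions.
Then $\langle Za_n,u\rangle=\langle Za_{n,k},u\rangle+(n-k)\langle Z_{k+1}a_{n,k+1},u\rangle$.
The second bound of \eqref{flat} and \eqref{hoeff} give
\begin{equation}\label{system}
\sum_{j<J}\zeta_j\langle e_{k,j},u\rangle
=\sum_{j<J}\pi_j\bigl\{\langle Z\Psi_{k,j},u\rangle+(n-k)\langle Z_{k+1}\Psi_{k+1,j},u\rangle\bigr\}+O(n^{1-N}).
\end{equation}
For $u=\nu^{\otimes k}$ with $k\ge1$, the terms of lowest index in these three sums are
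\begin{equation}\label{lowest}
\zeta_kq_\nu(0)^k,\qquad\pi_k\,k\int_0^\infty\tilde q_\nu q_\nu^{k-1}\rd t,\qquad-(n-k)\pi_{k+1}\int_0^\infty R'q_\nu^k\,\rd t .
\end{equation}

\emph{Step 3: comparison of orders.}
Put $y_k=|\zeta_k|+n|\pi_{k+1}|$.
For two test functions close to $T$ and $\nu_*$, the vectors $(q_\nu(0)^k,\int R'q_\nu^k\rd t)$ are linearly independent.
So \eqref{system} can be solved for $\zeta_k$ and $(n-k)\pi_{k+1}$, and for large $n$ we obtain
\begin{equation}\label{yk}
y_k\le C\Bigl(|\pi_k|+\sum_{k<j<J}y_j+n^{1-N}\Bigr),\qquad k\ge1 .
\end{equation}
Pass to a subsequence along which all the limits $v_k=\lim_n(-\log y_k/\log n)\in(-\infty,\infty]$ exist.
Then $v_k\to\infty$, and \eqref{yk} gives $v_k\ge\min(v_{k-1}+1,\min_{j>k}v_j)$.
It follows that $v_k\ge v_{k-1}+1$ for all $k\ge1$.
Indeed, if $\min_{j\ge k}v_j$ is finite, its last minimizer $j$ satisfies $v_j\ge v_{j-1}+1$, which is possible only for $j=k$.

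Suppose that all $v_k$ are finite.
Then $y_j=o(y_k)$ for $j>k$, and \eqref{yk} with large $N$ gives $0<y_k=O(|\pi_k|)$.
After division of \eqref{system} by $\pi_k$, all terms other than \eqref{lowest} tend to zero.
Taking a subsequential limit of $(n\pi_{k+1}/\pi_k,\zeta_k/\pi_k)$ gives (A).

Otherwise, there is $D$ such that $\pi_j$ and $\zeta_j$ are negligible for $j>D$, meaning $O(n^{-N})$ for every $N$.
The vector $(\pi_1,\dots,\pi_D,\zeta_0,\dots,\zeta_D)$ is not negligible, by \eqref{hoeff} and because $\partial_\theta\E_\theta[a_n]|_{\theta=0}=n\langle a_{n,1},T\rangle$ has a non-zero limit.
Delete from \eqref{system} the error term and the terms with $j>D$.
As $k$ and $u$ vary, this gives a homogeneous linear system in $2D+1$ unknowns with coefficients affine in $n$, and our vector satisfies each equation up to a negligible error.
If the system had full rank over the field $\R(n)$, Cramer's rule for a square subsystem would make the vector negligible.
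So the system has an exact solution $(\pi_j(n),\zeta_j(n))$ consisting of polynomials in $n$ with no common zero.
For any integer $n\ge1$, define
\[
b=\sum_A\sum_j\pi_j(n)\Psi_{|A|,j}(x_A),\qquad h=\sum_j\pi_j(n)K_j,\qquad F=\sum_j\zeta_j(n)K_j,
\]
where $K_j=\sum_Ae_{|A|,j}(x_A)$ is the coefficient of $\mu^j$ in $e^{\theta S}\Lambda(\theta)^{-n}$.
It is a polynomial in $S$ and $n$ whose leading term in $S$ is $S^j/j!$, so $(F,h)\ne0$.
Clearly $-Lb=h$.
The linear system says that $Zb-F$ is orthogonal to $1$ and to all tensor products of test functions in any subset of the variables.
Hence $Zb=F$, which gives (B).
\end{proof}

\section{Exclusion of alternative (A)}\label{app:B}
We assume (A) and derive a contradiction. A dot denotes $\partial_t$.

\emph{Step 1: localization as $k\to\infty$.}
We show that there are constants $\alpha,\beta$ and a function $B$ with $B'=\beta R'$ such that
\begin{equation}\label{rel}
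Z\gamma_t=\alpha R'(t)\gamma_t+B(t)\dot\gamma_t-R'(t),\qquad t>0 .
\end{equation}

Call a test function $\nu$ good if $|q_\nu|$ has a unique maximizer $t_\nu$, with $t_\nu>0$ and $q_\nu''(t_\nu)\ne0$.
To find one, start with $\nu$ close to $\nu_*$.
Then $|q_\nu|$ has finitely many maximizers $t_i$, all positive.
The vectors $\pm\gamma_{t_i}$ are distinct, since $\|\gamma_t\|_2$ is strictly decreasing, and $\dot\gamma_{t_i}\ne0$.
So there is a test function $\eta$ such that, near the set $\{t_i\}$, the function ${\rm sign}(q_\nu)q_\eta$ is injective and $q_\eta'\ne0$.
The convex function $\varepsilon\mapsto\max|q_{\nu+\varepsilon\eta}|$ is differentiable almost everywhere, and for small $\varepsilon$ differentiability forces a unique maximizer.
By Sard's theorem applied to $-q_\nu'/q_\eta'$, the maximizer is also nondegenerate for almost every small $\varepsilon$.
Thus good functions exist.
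They remain good under small perturbations along any test function, and by the implicit function theorem the points $t_\nu$ cover an open interval.

For each $\varepsilon>0$, a test function close enough to $T$ has $\max|q_\nu|\le(1+\varepsilon)q_\nu(0)$.
Hence \eqref{Ek} gives $|d_k|\le C_\varepsilon(k+|r_k|)(1+\varepsilon)^k$.
For a good $\nu$ scaled so that $q_\nu(t_\nu)=1$, the last term of \eqref{Ek} is therefore $k+|r_k|$ times an exponentially small factor.
Laplace's method gives
\[
\tilde q_\nu(t_\nu)+o(1)=(r_k/k)(R'(t_\nu)+o(1)).
\]
So $r_k/k$ has a finite limit $\alpha$, and $\tilde q_\nu(t_\nu)=\alpha R'(t_\nu)q_\nu(t_\nu)$ for every good $\nu$.
If $q_\eta'(t_\nu)=0$, then $\nu+\varepsilon\eta$ is good with the same maximizer for small $\varepsilon$, and the identity holds for $\eta$ at $t_\nu$ as well.
Thus, at each $t=t_\nu$, there is a number $B(t)$ with
\[
\tilde q_\eta(t)-\alpha R'(t)q_\eta(t)=B(t)q_\eta'(t)\qquad\text{for all test functions }\eta .
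\]
By analyticity, and since $\dot\gamma_t\ne0$, this extends to all $t>0$ with an analytic $B$.
Substitute it into \eqref{Ek} for a good $\nu$, and integrate $B\,(q_\nu^k)'$ by parts near $t_\nu$.
The remaining contributions are exponentially small, so
\[
-B'(t_\nu)+o(1)=(r_k-k\alpha)(R'(t_\nu)+o(1)).
\]
Therefore $k\alpha-r_k$ has a limit $\beta$, and $B'=\beta R'$ on an interval, hence everywhere.
This proves \eqref{rel} up to a function of $t$, which is determined by $\E[Z\gamma_t]=-R'(t)$.

\emph{Step 2: $T'^2$ is affine in $T$.}
From here on, $L$ and $Z$ act as differential expressions.
Suppose that $1$, $T$ and $ZT=T'^2$ are linearly independent.
Letting $t\to0$ in \eqref{rel} shows that $B\not\equiv0$.
As $B$ is constant or strictly monotone, $B(t)\ne0$ for small $t>0$.

Both $L$ and $Z$ annihilate constants and map $\gamma_t$ to a combination of $1,\gamma_t,\dot\gamma_t$ with coefficients smooth in $t$.
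This property passes to commutators, since the terms in $\ddot\gamma_t$ cancel.
So it holds for $M_0=L$ and $M_{j+1}=[Z,M_j]$.
By \eqref{rel}, $M_j\gamma_t\in{\rm span}(1,\gamma_t,Z\gamma_t)$ for small $t$.
Letting $t\to0$ in the sense of distributions and using linear independence gives $M_jT\in{\rm span}(1,T,ZT)$.

On an interval where $T'\ne0$, choose a coordinate $w$ with $Z=\partial_w$, and let primes denote $\partial_w$ in this paragraph.
Then $L=U\partial_w^2+V\partial_w$, where $U=1/\tau$ and $\tau=ZT$.
We have shown that
\begin{equation}\label{span}
U^{(j)}\tau'+V^{(j)}\tau\in{\rm span}(1,T,\tau),\qquad j\ge0 .
\end{equation}
Since this span is finite dimensional, there is a non-zero polynomial $P$ such that $U_0=P(\partial_w)U$ and $V_0=P(\partial_w)V$ satisfy $U_0\tau'+V_0\tau=0$ and $U_0'\tau'+V_0'\tau=0$.
Eliminating $V_0$ gives $U_0(\tau'/\tau)'=0$.
The ratio $\tau'/\tau$ is not constant, since $\tau$ is not affine in $T$.
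So $U_0=V_0=0$, and $U$ and $V$ are exponential polynomials.
As $U$ is not of the form $ce^{\lambda w}$, Hadamard's factorization theorem shows that it has a complex zero, of order $r$ say.
Differentiate \eqref{span} with $j=r$.
At this zero the left side has a pole of order $r+2$, whereas the right side is a combination of $\tau$ and $\tau'$, with a pole of order at most $r+1$.
This is a contradiction.

\emph{Step 3: the remaining case.}
Use $u=T$ as a local coordinate.
Then $Z=Q\partial_u$ and $L=Q\partial_u^2+Y\partial_u$, where $Y=LT$, and $Q=ZT$ is affine in $u$ by Step 2.

If $Y$ is affine too, then $[Z,L]=-Q_uL+Y_uZ$, on all of $I$ by analyticity.
On the other hand, \eqref{rel} gives $[Z,L]\gamma_t=\alpha R''\gamma_t+B'\dot\gamma_t-R''$.
Taking expectations, we get $R''=Y_uR'$.
So $\varpi$ is a point mass, a contradiction.

Hence $1,u,Y$ are linearly independent.
As a distribution on $I$, $\gamma_t$ is smooth in $t\in[0,\infty)$, with derivatives $L^jT$ at $t=0$.
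So the coefficients in \eqref{rel} are smooth up to $t=0$.
The numbers $R_j=R^{(j)}(0)$ are thus finite, and $R_2^2<R_1R_3$ by the Cauchy--Schwarz inequality for $\varpi$.
At $t=0$, \eqref{rel} gives $B(0)=0$ and $Q=R_1(\alpha u-1)$.
Its first two derivatives in $t$ give
\begin{align*}
QY_u&=(R_2/R_1)Q+(\alpha+\beta)R_1Y,\\
Q(LY)_u&=(R_3/R_1)Q+(2\alpha+\beta)R_2Y+(\alpha+2\beta)R_1LY .
\end{align*}
Put $y=Y/Q$, $z=LY/Q$ and $c=R_2/R_1$.
The first equation yields
\[
Qy_u=c+\beta R_1y,\qquad Qy_{uu}=(\beta-\alpha)R_1y_u,\qquad z=(\alpha+\beta)R_1(y_u+y^2)+cy .
\]
The second reads $Qz_u-2\beta R_1z=R_3/R_1+(2\alpha+\beta)R_2y$.
On substituting for $z$, the terms in $y$ and $y^2$ cancel, and we are left with
\[
(\alpha+\beta)^2R_1^4\,y_u=R_2^2-R_1R_3<0 .
\]
Thus $y_u$ is a non-zero constant and $\alpha+\beta\ne0$.
The equation for $y_{uu}$ then gives $\alpha=\beta\ne0$, so $Q$ is not constant.
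Since $y=\partial_u\log|pT'|$, analyticity gives $pT'=\pm\exp(P(T))$ on $I$ for a quadratic polynomial $P$.
In particular, $T$ is strictly monotone.
As $R_2<\infty$, $T$ is in the domain of the self-adjoint operator, and \eqref{flux} forces $|T|\to\infty$ at both ends of $I$.
So $T$ maps $I$ onto $\R$.
This is impossible, because the non-constant affine function $Q(T)=T'^2$ is non-negative. \qed

\section{Classification under alternative (B)}\label{app:C}
We assume (B) and show that the model is an e-geodesic or \eqref{rrig}.

\emph{Step 1: the distribution of $T$.}
Pairing \eqref{exact} with $e^{\theta S}$ for small $\theta$ gives $\E[h(S)e^{\theta S}]=\cE(b,e^{\theta S})=\theta\E[F(S)e^{\theta S}]$.
Equivalently,
\begin{equation}\label{ode}
\bigl(\theta F(\partial_\theta;n)-h(\partial_\theta;n)\bigr)\Lambda(\theta)^n=0,\qquad\text{or}\qquad(Fm_n)'=-hm_n .
\end{equation}
In particular, $F(\cdot\,;n)\ne0$ for every integer $n\ge1$.
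The function $\Lambda^{-n}\partial_\theta^i\Lambda^n$ is a polynomial in $n$ with leading term $(n\mu)^i$.
Hence the first equation in \eqref{ode} holds for all real $n$.
Its leading coefficient in $n$ shows that $\theta$ is a rational function of $\mu$, so $\mu(\theta)$ is algebraic.

Fix a generic real $n$, for which \eqref{ode} is a non-trivial equation of order $K\ge1$ and no non-zero residue of a branch of $n\mu$ is an integer.
Let $c_1\theta+c_0$ be the coefficient of $\partial_\theta^K$.
Where it does not vanish, every continuation of $y=\Lambda^n$ is holomorphic.
There $n\mu=y'/y$ is meromorphic, and it has no poles by the choice of $n$.
If $c_1=0$, then $\mu$ is a polynomial with a rational inverse.
So $\mu$ is affine and $T$ is normal.

Let $c_1\ne0$ and $\theta_*=-c_0/c_1$.
The rational map $\mu\mapsto\theta$ is ramified only over $\theta_*$ and $\infty$, and it sends $\infty$ to one of these points.
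By the Riemann--Hurwitz formula, $\theta-\theta_*=c(\mu-\mu_0)^{\pm j}$ for an integer $j\ge1$.
With the plus sign, $\mu\to\infty$ and $y^{(i)}/y\sim(n\mu)^i$ as $\theta\to\infty$, so the term $c_1\theta y^{(K)}$ could not be cancelled in \eqref{ode}.
So the sign is minus.
If $j\ge3$, then with $z=\theta-\theta_*$,
\[
y\propto\exp(n\mu_0z+c'z^{1-1/j}),\qquad c'\ne0 .
\]
Group the terms of the Puiseux series of $y$ by their exponents modulo one.
Each group solves \eqref{ode}, and the groups that begin with $z^{1-1/j}$ and $z^{2-2/j}$ are distinct.
This gives two non-integer roots of the indicial equation at $\theta_*$.
But that equation has the form $r(r-1)\cdots(r-K+2)(c_1r+c_2)=0$, with at most one non-integer root.
Hence $j=1$ or $j=2$, and the variance function is proportional to $(\mu-\mu_0)^2$ or $(\mu-\mu_0)^3$.

After an affine change of $T$, which preserves the form of \eqref{exact}, the density $m=m_1$ is therefore normal, gamma, or inverse Gaussian:
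\begin{equation}\label{ig}
m(u)\propto u^{-3/2}\exp(-\alpha/u-\beta u),\qquad u>0,\quad\alpha,\beta>0 .
\end{equation}
We now use \eqref{exact} for $n=1,2,4$.
The functions $b$ are smooth by elliptic regularity.

\emph{Step 2: one observation.}
On an interval where $T'\ne0$ and $F(T)\ne0$, \eqref{exact} shows that $p/|T'|$, as a function of $u=T$, solves the second equation in \eqref{ode} with $n=1$.
So it is proportional to $m$.
By analyticity, $p=c\,m(T)T'$ on each component of $\{x:T(x)\in\Omega\}$, where $\Omega$ is the interior of the support of $m$ and $c$ may depend on the component.
In particular, $T$ is strictly monotone on each component.
Thus there is one component, or there are two that meet at a zero of $T$.
The latter is impossible for \eqref{ig}, since $m(T)T'$ would tend to zero there while $p>0$.
As $T$ has density $m$, each component is mapped onto $\Omega$.

In the normal and gamma cases, the density $m_\theta$ of $T$ under $\theta$ satisfies $(Gm_\theta)'=-c(\theta)(u-\mu(\theta))m_\theta$, with $G(u)=1$ and $G(u)=u$ respectively.
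Then \eqref{flux} gives $\Phi'(x;\theta)=G(T(x))/(c(\theta)T'(x))$, so the model is an e-geodesic.
It remains to treat \eqref{ig}, where $u=T(x)$ is a global coordinate.
Write $T'^2=Q(u)$.

\emph{Step 3: two observations.}
Since $m_n(s)\propto s^{-3/2}\exp(-n^2\alpha/s-\beta s)$, \eqref{ode} gives
\begin{equation}\label{H}
H:=\beta F-h=F'+\left(\frac{n^2\alpha}{s^2}-\frac3{2s}\right)F .
\end{equation}
As $H$ is a polynomial, $s^2$ divides $F$ for every $n\ge1$.

Let $n=2$, with coordinates $(u,v)$ and $s=u+v$.
By \eqref{exact}, $\xi=(Q(u)\partial_ub,Q(v)\partial_vb)$ satisfies
\[
\xi_1+\xi_2=F(s),\qquad{\rm div}\bigl(m(u)m(v)\xi\bigr)=-h(s)m(u)m(v),
\]
and $\xi_1=\xi_2$ on $u=v$ by symmetry.
These conditions determine $\xi$.
Indeed, the difference of two solutions is $(\delta,-\delta)$, where $m(u)m(v)\delta$ is constant on each line $u+v=s$ and vanishes on the diagonal.
Substitution, using \eqref{H}, shows that the solution is
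\[
\xi=\varphi(s)\bigl(u^2(u+3v),\ v^2(v+3u)\bigr),\qquad\varphi=F/s^3 .
\]
Put $\omega(u)=u^2/Q(u)$ and $\rho=\varphi'/(2s\varphi'+3\varphi)$.
The denominator is not identically zero, because $\varphi\ne0$ is rational.
The equality $\partial_v\partial_ub=\partial_u\partial_vb$ becomes
\[
\omega(u)\bigl(1-(u-v)\rho(s)\bigr)=\omega(v)\bigl(1+(u-v)\rho(s)\bigr),
\]
so $\omega$ is rational.
If $\omega$ has a zero $u_0\in\mathbb C$, then $\rho(s)=1/(s-2u_0)$ and $F\propto s^3/(s+2u_0)^3$, which is not a polynomial divisible by $s^2$.
If $\omega$ has a pole $u_0\in\mathbb C$, then $\rho(s)=-1/(s-2u_0)$ and $F\propto s^3/(3s-2u_0)$.
In this case $u_0=0$ and $u\,\omega(u)$ is constant, so $Q\propto u^3$.
After an affine change of $x$, this gives $T=x^{-2}$ on $x>0$, and $p=m(T)|T'|$ is the model \eqref{rrig}.
The only other possibility is that $\omega$ is constant.

\emph{Step 4: four observations.}
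If $\omega$ is constant, rescale $x$ so that $Q=u^2$, and take $n=4$.
Then $Zb=F(S)$ and $\ell b=H(S)$, where
\[
Z=\sum_iu_i^2\partial_{u_i},\qquad\ell=L+\beta Z=\sum_i\bigl(u_i^2\partial_{u_i}^2+(u_i/2+\alpha)\partial_{u_i}\bigr).
\]
In the coordinates $w_i=-1/u_i$, we have $Z=\sum_i\partial_{w_i}$, and the coefficients of $\ell$ are polynomials of degree at most two.
So $[Z,[Z,[Z,\ell]]]=0$.
Applying this to $b$ gives
\[
Z^3H-3Z^2\ell F+3Z\ell ZF-\ell Z^2F=0 .
\]
This is a polynomial identity in the algebraically independent power sums $P_j=\sum_iu_i^j$, $1\le j\le4$, with $S=P_1$.
We have $ZP_j=jP_{j+1}$, $\ell P_j=j(j-\frac12)P_j+\alpha jP_{j-1}$, and $\ell(P_iP_j)-P_i\ell P_j-P_j\ell P_i=2ijP_{i+j}$.
Hence the coefficients of $P_4$ in $Z^3H$, $Z^2\ell F$, $Z\ell ZF$ and $\ell Z^2F$ are $6H'$, $6F''$, $12F''$ and $20F''$, respectively.
It follows that $3H'=F''$.
Let $k\ge2$ be the degree of $F$.
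By \eqref{H}, the leading coefficients give $3(k-\frac32)=k$, that is, $k=9/4$.
This is impossible, which completes the proof of Theorem~\ref{th:models}. \qed

\begin{thebibliography}{99}
\bibitem{AM} S. Amari and T. Matsuda. Information geometry of Wasserstein statistics on shapes and affine deformations. \emph{Information Geometry}, 2024. arXiv:2307.12508.
\bibitem{Ay} N. Ay. Information geometry of the Otto metric. \emph{Information Geometry}, 2025.
\bibitem{Bondesson} L. Bondesson. Uniformly minimum variance estimation in location parameter families. \emph{Annals of Statistics}, 3:637--660, 1975.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{GJS} N. Garc\'ia Trillos, A. Q. Jaffe and B. Sen. Wasserstein-Cram\'er-Rao theory of unbiased estimation. arXiv:2511.07414, 2025.
\bibitem{JYGS} A. Q. Jaffe, C. Yang, N. Garc\'ia Trillos and B. Sen. Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry. arXiv:2610.35858, 2026.
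\bibitem{LC} E. L. Lehmann and G. Casella. \emph{Theory of Point Estimation}, 2nd ed. Springer, 1998.
\bibitem{LS} E. L. Lehmann and H. Scheff\'e. Completeness, similar regions, and unbiased estimation: Part I. \emph{Sankhy\=a}, 10:305--340, 1950.
\bibitem{LZ} W. Li and J. Zhao. Wasserstein information matrix. \emph{Information Geometry}, 2023. arXiv:1910.11248.
\bibitem{Lindley} D. V. Lindley. Fiducial distributions and Bayes' theorem. \emph{Journal of the Royal Statistical Society B}, 20:102--107, 1958.
\bibitem{Morris} C. N. Morris. Natural exponential families with quadratic variance functions. \emph{Annals of Statistics}, 10:65--80, 1982.
\bibitem{NY} M. Nagai and K. Yano. The geometry of Stein's method of moments: A canonical decomposition via score matching. arXiv:2603.12843, 2026.
\bibitem{NM} H. Nishimori and T. Matsuda. On the attainment of the Wasserstein--Cramer--Rao lower bound. arXiv:2506.12732, 2025.
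\bibitem{vV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}
\end{document}
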